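\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\va}{\bm{a}}
\newcommand{\cc}{\bm{c}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
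\newcommand{\h}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\RR}{\bm{R}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{How Many Pairwise Comparisons Shrink an Ambiguity Set\\ in an Arbitrary Norm?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyhedral methods elicit a utility function by cutting a set of candidate parameters with pairwise comparisons. The coordinate-wise polyhedral method of Wei, Liu and Xu rests on a contraction principle: in dimension $d$, one batch of $d$ comparisons strictly reduces the Euclidean radius of this set. Elicitation errors, however, are evaluated in other norms, such as the utility regret over a set of candidate products. We ask how many comparisons contraction requires in a general norm. We prove that the worst-case answer is of order $d^{3/2}$ for one batch. More generally, shrinking the set by a factor $\rho$ in $T$ batches takes $\Theta\big(Td(\sqrt d/\rho)^{1/T}\big)$ comparisons, uniformly in $d$, $\rho$ and $T\le\lceil\ln(\sqrt d/\rho)\rceil$. With unlimited adaptivity and fixed $\rho$, it takes $(\frac12+o(1))d\log_2d$ comparisons. The lower bounds hold for the regret over polynomially many products, and they hold even if any strict decrease of the diameter counts as success. By contrast, one batch of $O(d)$ unrestricted yes/no questions halves the radius in every norm. Finally, we show that the Kolmogorov distance, the Kantorovich distance and the regret over the full attribute cube escape this obstruction: in each of them, one batch of $O(d)$ comparisons halves the radius.
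\end{abstract}

\noindent\textbf{Keywords.} Polyhedral method, utility regret, minimum enclosing ball, hyperplane tessellation, rounds of adaptivity, query complexity

\section{Introduction}

A decision based on elicited preferences is only as reliable as the elicitation. In pricing, product design and recommendation, the modeler therefore needs a certificate that all utility functions consistent with the responses nearly agree on the alternatives at stake.

Polyhedral methods provide such certificates. They maintain the set of parameter vectors consistent with the responses of the decision maker (DM), called the ambiguity set, and each pairwise comparison cuts this set with a hyperplane. \citet{toubia} guide the cuts by the analytic center, and \citet{saure} develop an ellipsoidal counterpart for noisy responses. \citet{wei} obtain a deterministic convergence rate with their coordinate-wise polyhedral method (CPM). In dimension $d$, a major iteration of CPM is a batch of $d$ orthogonal cuts through the center of the minimum enclosing ball (MEB). By their Proposition~3.1, it multiplies the Euclidean radius by at most $\sqrt{1-1/d}$.

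The same authors evaluate the outcome by the Kolmogorov distance, the Kantorovich distance and the worst-case utility regret over a set of candidate products. Each of these is a norm on the parameter space, and none is Euclidean. Their Theorem~4.2 passes to the first two at the price of a factor $\sqrt d$. This raises a question. \emph{Can a major iteration contract the ambiguity set directly in the norm that matters, and how many cuts must it contain?}

Two lines of research are close to this question. The first concerns hyperplane tessellations and one-bit sensing. \citet{plan} and \citet{dm} bound the number of random hyperplanes that cut a set into cells of small Euclidean diameter, and \citet{dms} give nearly matching bounds for approximating Euclidean distances by Gaussian tessellations. \citet{baraniuk} obtain exponential error decay by recentering in stages, and \citet{massimino} study staged localization from paired comparisons. Lower bounds for arbitrary hyperplanes in this area classically compare the number of cells with the number of outputs to be distinguished; see \citet{goyal}, and \citet{hopkins} for the analogous bound in point location. For a constant-factor contraction of a norm ball, this comparison gives only $\Omega(d)$.

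The second line concerns Borsuk-type problems in normed spaces, in which a set is divided into arbitrary pieces of smaller diameter. Here $2^{O(d)}$ pieces always suffice; see, e.g., \citet{bikeev}. Thus $O(d)$ bits are enough to contract in any norm. We are not aware of earlier work asking whether these bits can be obtained from $O(d)$ hyperplanes. We show that in general they cannot, and we determine how many hyperplanes are needed. Our results are as follows.

\begin{itemize}
\item \textbf{The cost of contraction for every number of major iterations.} In the worst norm, one major iteration needs $\Theta(d^{3/2})$ cuts to guarantee any decrease of the diameter. With $T\le\lceil\frac12\ln d\rceil$ major iterations the total is $\Theta(Td^{1+1/(2T)})$, and with no limit on $T$ it is $(\frac12+o(1))d\log_2d$. Theorem~\ref{thm:main} also gives the dependence on the contraction factor. It follows that passing through the Euclidean norm and paying the factor $\sqrt d$ is optimal in the worst case.

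\item \textbf{A geometric obstruction.} We construct a set of $O(d^5)$ products whose regret norm attains all these lower bounds at once. In this norm, a piece of the unit ball cut out by few hyperplanes either retains the full diameter or occupies very little volume near the center (Proposition~\ref{prop:hard}).

\item \textbf{Linear-size major iterations for the standard error measures.} For the Kolmogorov distance, the Kantorovich distance and the regret over the full attribute cube, $O(d)$ cuts halve the radius. The error then decays as $2^{-k}$ in the number $k$ of major iterations, with no dimension-dependent prefactor (Corollary~\ref{cor:easy}).
\end{itemize}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:general} treats general norms and Section~\ref{sec:easy} the three standard ones. Section~\ref{sec:conclusion} lists some open questions. All proofs are in the appendix.

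We write $[n]=\{1,\ldots,n\}$, $\bm e$ for the all-ones vector, $\bm e_j$ for the coordinate vectors and $\B$ for the Euclidean unit ball of $\R^d$. For an origin-symmetric convex body $\KK$, the norm with unit ball $\KK$ is $\|\cdot\|_\KK$, the diameter in this norm is $\diam_\KK$, and the polar body is $\KK^\circ=\{\f\mid \f^\top\h\le1\ \forall\h\in\KK\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

\section{Error norms and preference elicitation}\label{sec:model}

\subsection{Utility functions and error norms}\label{sec:norms}

We adopt the model of \citet{wei}. Let $N\ge3$ and $d=N-1$. A reduced partworth vector $\vv\in\R^d$ defines the linear utility $u(\x)=(\RR\vv)^\top\x$ on $\R^N$, where $\RR\vv=(\vv,1-\bm e^\top\vv)$.

Let $\XX\subseteq[0,1]^N$ be a compact set of candidate products that is invariant under $\x\mapsto\bm e-\x$. If the true vector is $\vv^*$, the utility regret of an estimate $\vv$ is
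\begin{equation}\label{eq:regret}
\max_{\x\in\XX}\,(\RR\vv^*-\RR\vv)^\top\x=\max_{\x\in\XX}\sum_{i=1}^d(v_i^*-v_i)(x_i-x_N).
\end{equation}
This is a norm of $\vv^*-\vv$ whenever the vectors $(x_i-x_N)_{i=1}^d$ span $\R^d$. We call it the \emph{regret norm} of $\XX$. Section~6.2 of \citet{wei} uses $\XX=[0,1]^N$.

Up to scaling, every polyhedral norm is a regret norm. Indeed, for a finite spanning set $\FF\subset\B$, the products
\begin{equation}\label{eq:catalogue}
\XX_\FF=\Big\{\tfrac12\big(\bm e\pm(\f,0)\big)\ \Big|\ \f\in\FF\Big\}\subset[0,1]^N
\end{equation}
have regret norm $\h\mapsto\frac12\max_{\f\in\FF}|\f^\top\h|$.

A normalized piecewise-linear utility with breakpoints $x_1<\cdots<x_{N+1}$ is likewise described by the vector $\vv\in\R^d$ of its first $d$ increments. The scaled Kolmogorov distance $(x_{N+1}-x_1)\|u-u'\|_\infty$ and the Kantorovich distance $\int|u-u'|$ are norms of $\vv-\vv'$.

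\subsection{Preference elicitation by major iterations}

In both models, an informative comparison corresponds to an affine hyperplane of $\R^d$, which we call a \emph{cut}. Conversely, every hyperplane is realized by a pair of products or of lotteries \citep[Theorems~3.1 and~4.1]{wei}. The DM answers without error by indicating a closed side of the cut that contains $\vv^*$.

\begin{definition}[Strategy]
A $(T,Q)$-strategy consists of $T$ major iterations. In each of them it selects a finite, possibly empty, set of cuts, depending on all earlier responses, and then observes the responses to these cuts. At most $Q$ cuts are used in any run. The final ambiguity set $\PP^T$ is the intersection of the initial set $\PP^0$ with the indicated half-spaces. A randomized $(T,Q)$-strategy is a random choice of such a strategy.
\end{definition}

The cuts need not be orthogonal, and they need not pass through any center.

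\begin{definition}[Cost of contraction]
For $0<\rho\le1$, let $Q_T(\KK,\rho)$ be the least $Q$ such that some $(T,Q)$-strategy started from $\PP^0=\KK$ always achieves
\begin{equation}\label{eq:success}
\diam_\KK(\PP^T)<2\rho .
\end{equation}
Let $Q_\infty(\KK,\rho)=\min_TQ_T(\KK,\rho)$. For $T\le\infty$, let $Q_T(d,\rho)$ be the supremum of $Q_T(\KK,\rho)$ over all origin-symmetric convex bodies $\KK\subset\R^d$.
\end{definition}

Since $\diam_\KK(\KK)=2$, the case $\rho=1$ asks only for a strict decrease. Starting from the ball loses nothing. A contraction guarantee for all ambiguity sets must cover the ball, and a strategy for the ball applies to any ambiguity set after translating and scaling its MEB in the norm $\|\cdot\|_\KK$. The MEB radius lies between half the diameter and the diameter. Hence our lower bounds also apply to reducing the radius below $\rho$, and our upper bounds do so after replacing $\rho$ by $\rho/2$.

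Fewer than $d$ cuts never suffice: when $\vv^*=\bm0$, they leave intact a central chord parallel to all of them. Proposition~3.1 of \citet{wei} therefore shows that $Q_1(\B,1)=d$.

\subsection{An illustrative example}

Let $N=3$ and $\XX=[0,1]^3$. The regret norm is $\max\{|h_1|,|h_2|,|h_1+h_2|\}$, and its unit ball is a hexagon. The orthogonal cuts $v_1=0$ and $v_2=0$ may leave the square $[0,1]\times[-1,0]$. Its vertices $(1,0)$ and $(0,-1)$ are at distance $2$, so this major iteration of CPM does not reduce the diameter.

The cuts $v_1=\pm v_2$ do better. Up to symmetry, they leave the quadrilateral with vertices $(0,0)$, $(\frac12,\frac12)$, $(1,0)$ and $(1,-1)$, whose diameter is $\frac32$. One might hope that a good choice of $d$ cuts, or at least of $O(d)$ cuts, exists for every norm. The next section shows that this is false.

\section{Contraction in a general norm}\label{sec:general}

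\subsection{The number of queries}

\begin{theorem}[Cost of contraction]\label{thm:main}
Let $d\ge2$, $0<\rho\le1$ and $\kappa=\sqrt d/\rho$.
\begin{itemize}
\item[(i)] For every integer $1\le T\le\lceil\ln\kappa\rceil$,
\[
c\,Td\,\kappa^{1/T}\le Q_T(d,\rho)\le C\,Td\,\kappa^{1/T}.
\]
\item[(ii)] With no limit on the number of major iterations,
\[
d\log_2\kappa-\tfrac d2\log_2\ln(\eu\kappa)-Cd\le Q_\infty(d,\rho)\le d\log_2\kappa+4d .
\]
\item[(iii)] There is one set of at most $C\kappa^{10}$ products whose regret norm satisfies all the lower bounds in (i) and (ii). For this norm, they also hold for randomized strategies that achieve \eqref{eq:success} with probability at least $1/2$ for every $\vv^*\in\KK$.
\end{itemize}
\end{theorem}

Since $Q_T$ is nonincreasing in $T$, the theorem gives the order of $Q_T(d,\rho)$ for all values of the three parameters. Table~\ref{tab:summary} displays the case $\rho=1$, together with the results of Section~\ref{sec:easy}.

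\begin{table}[ht]
\centering
\caption{Queries needed to guarantee a strict decrease of the diameter of the unit ball.}\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Norm & $T=1$ & $T=2$ & $T=\infty$\\
\midrule
Euclidean \citep{wei}, Kolmogorov & $d$ & $d$ & $d$\\
Kantorovich, regret over $[0,1]^N$ & $\Theta(d)$ & $\Theta(d)$ & $\Theta(d)$\\
Worst norm & $\Theta(d^{3/2})$ & $\Theta(d^{5/4})$ & $(\frac12+o(1))d\log_2d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
By the usual volume argument, $\KK$ is covered by $5^d$ translates of $\frac12\KK$. One batch of $\lceil d\log_25\rceil$ unrestricted yes/no questions identifies a translate containing $\vv^*$. The extra cost in Theorem~\ref{thm:main} is thus due entirely to the fact that a comparison is a hyperplane. In particular, a method with $O(d)$ queries per major iteration needs $\Omega(\log d)$ major iterations before it can guarantee any progress in the worst norm, whatever centers and directions it uses.
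\end{remark}

\subsection{An algorithm attaining the upper bound}

The algorithm and the lower bound both use a family of vectors that is well spread in every direction.

\begin{lemma}\label{lem:frame}
There is an absolute integer constant $C_0$ such that, for every $d$ and $M=C_0d$, some $\va_1,\ldots,\va_M\in5\sqrt d\,\B$ have the following property. For every unit vector $\bal$, at least $3M/4$ indices $i$ satisfy $\frac1{10}\le|\va_i^\top\bal|\le2$.
\end{lemma}

We fix such vectors from now on. The algorithm below recenters in stages, as in \citet{baraniuk}. It avoids a logarithmic loss by ignoring the few directions in which $\vv^*$ is out of range, an idea familiar from saturated quantization \citep{laska}.

\medskip
\noindent\textbf{Algorithm 1} (Contraction in the norm $\|\cdot\|_\KK$).

\noindent\textbf{Input:} $\PP^0=\KK$, factor $\rho$, number of major iterations $T$.

\noindent\textbf{Step 1.} Choose linear coordinates in which $\B\subseteq\KK\subseteq\sqrt d\,\B$. Set $\lambda=\kappa^{1/T}$, $\cc^0=\bm0$, $r^0=\sqrt d$ and $k=0$.

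\noindent\textbf{Step 2.} For every $\va_i\ne\bm0$ and every integer $j$ with $|j|\le20\lambda$, query the cut $\va_i^\top(\vv-\cc^k)=jr^k/(10\lambda)$. Let $\PP^{k+1}$ be the resulting ambiguity set.

\noindent\textbf{Step 3.} Take any $\cc^{k+1}\in\PP^{k+1}$, set $r^{k+1}=r^k/\lambda$ and increase $k$ by one. If $k<T$, return to Step~2.

\noindent\textbf{Output:} $\PP^T$.

\begin{proposition}[Upper bounds]\label{prop:upper}
Algorithm~1 uses at most $41C_0Td\kappa^{1/T}$ queries and achieves $\diam_\KK(\PP^T)\le\rho$. Moreover, $Q_\infty(\KK,\rho)\le d\log_2\kappa+4d$.
\end{proposition}

\subsection{A hard set of candidate products}

The lower bound has two ingredients. The first is a random point which is unlikely to lie close to any prescribed hyperplane. Let $\ZZ=\conv\{\pm\va_1,\ldots,\pm\va_M\}$.

\begin{lemma}\label{lem:prior}
There is a random vector $\z\in\ZZ$ such that, for every unit vector $\bal$, the variable $\bal^\top\z$ has a density bounded by $20$.
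\end{lemma}

Measures of this kind on polytopes of small volume were constructed by \citet{kl}, sharpening \citet{kk}, for the slicing problem for measures. We use their idea of convolving measures at several scales, in a form that has a short proof.

The second ingredient is the main step. It gives a norm in which polyhedral pieces of reduced diameter must be very small.

\begin{proposition}[Pieces with few facets]\label{prop:hard}
There is an absolute constant $C_1$ with the following property. For all integers $q\ge d\ge2$, there is a spanning set $\FF\subset\B$ with $|\FF|\le Cqd^3\ln d$ such that the body $\KK=\{\h\mid|\f^\top\h|\le1\ \forall\f\in\FF\}$ satisfies:
\begin{itemize}
\item[(i)] $\ZZ\subseteq\frac18\KK$;
\item[(ii)] for every $0<\rho\le1$ and every intersection $\PP$ of at most $q$ closed half-spaces,
\[
\diam_\KK(\PP\cap\KK)<2\rho\quad\Longrightarrow\quad\vol\big(\PP\cap\tfrac14\KK\big)\le\big(C_1\rho/\sqrt d\big)^d .
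\]
\end{itemize}
\end{proposition}

The bound in (ii) is the volume of a Euclidean ball of radius $O(\rho)$, whereas $\KK$ contains most of a Euclidean ball of radius $c\sqrt{d/\ln q}$. As far as volume is concerned, a strategy therefore gains nothing from pieces other than Euclidean ones.

The set $\FF$ is chosen at random, in the tradition of \citet{gluskin}. The difficulty is that $\PP$ may depend on $\FF$, and that for $\rho=1$ we must find a chord of $\PP\cap\KK$ joining two opposite facets of $\KK$ exactly. We show that if there is no such chord, then many elements of $\FF$ lie in a small set determined by the other elements. This event is so unlikely that a union bound over a discretization of all polyhedra applies. The use of Helly's theorem in this step resembles the support-constraint argument of \citet{calafiore}.

\subsection{Lower bounds for arbitrary strategies}

\begin{theorem}[Lower bounds]\label{thm:lower}
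Let $q$ and $\KK$ be as in Proposition~\ref{prop:hard}, let $0<\rho\le1$, $\kappa=\sqrt d/\rho$ and $Q\le q$. Suppose that a randomized $(T,Q)$-strategy started from $\KK$ achieves \eqref{eq:success} with probability at least $1/2$ for every $\vv^*\in\KK$. Then
\begin{equation}\label{eq:lowerA}
2^Q\ge\big(c\kappa/\sqrt{\ln q}\big)^d
\end{equation}
and, with $\lambda=\max\{1,Q/(Td)\}$,
\begin{equation}\label{eq:lowerB}
\lambda^{T-1}\big(\lambda+\sqrt{\ln q}\big)\ge c^T\kappa .
\end{equation}
\end{theorem}

Proposition~\ref{prop:hard} and a count of cells would give $\lambda^T\sqrt{\ln q}\ge c^T\kappa$. Lemma~\ref{lem:prior} turns the logarithm from a factor into a summand. It hides $\vv^*$ near a random point $\z$, where the first major iteration reveals little. This is what makes Theorem~\ref{thm:main}(i) sharp up to absolute constants.

\section{Kolmogorov distance, Kantorovich distance and the attribute cube}\label{sec:easy}

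In terms of the utility values at the breakpoints, the Kolmogorov distance is an $\ell_\infty$ norm, which $d$ cuts halve. The other two standard error measures are within a factor $2$ of an $\ell_1$ norm. For the $\ell_1$ norm, Algorithm~1 with $T=1$ uses order $d^{3/2}$ cuts. The next theorem shows that sparse cuts do much better. Its proof combines expander measurements, as used for sparse recovery by \citet{berinde}, with thresholds matched to each sparsity level.

\begin{theorem}[Cutting the $\ell_1$ ball]\label{thm:l1}
For every $0<\rho\le1$, there are at most $C\rho^{-3}d$ hyperplanes such that any two points $\vv,\vv'$ of the $\ell_1$ unit ball with $\|\vv-\vv'\|_1>\rho$ are strictly separated by one of them.
\end{theorem}

\begin{corollary}[Linear-size major iterations]\label{cor:easy}
For the Kolmogorov distance, one major iteration with $d$ queries halves the MEB radius of any bounded ambiguity set. For the Kantorovich distance, with arbitrary breakpoints, and for the regret over $[0,1]^N$, one major iteration with $Cd$ queries does the same. In each case, if $\PP^0$ has MEB radius $r^0$ in the given norm, then $\|\vv-\vv^*\|\le2^{1-k}r^0$ for all $\vv\in\PP^k$.
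\end{corollary}

\section{Concluding remarks}\label{sec:conclusion}

The contraction principle behind CPM extends, with $O(d)$ cuts, to the standard error measures. For general sets of candidate products it fails, and Theorem~\ref{thm:main} gives the true cost.

Several questions remain. First, our hard set of products is random, and an explicit example would be of interest. Second, the bounds on $Q_\infty(d,\rho)$ agree in the leading term but differ by order $d\ln\ln\kappa$. Third, the lower bounds concern the diameter of the ambiguity set, which is what a robust decision depends on; they do not address randomized point estimates that carry no certificate. Finally, it is natural to ask which geometric property of a given norm determines $Q_1(\KK,\frac12)$ within the range from $d$ to $d^{3/2}$.

\appendix
\section{Appendix: proofs}

We use the following classical facts; see \citet{agm} for the first two.
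\begin{itemize}
\item \emph{John's theorem.} Every origin-symmetric convex body in $\R^d$ has a linear image lying between $\B$ and $\sqrt d\,\B$.
\item \emph{Blaschke--Santal\'o inequality.} Every origin-symmetric convex body $\Ss$ satisfies $\vol(\Ss)\vol(\Ss^\circ)\le\vol(\B)^2$. We also use $d^{-d/2}\le\vol(\B)\le(5/\sqrt d)^d$.
\item \emph{\v{S}id\'ak's inequality} \citep{sidak}. The centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
\item \emph{Uniform law for half-spaces} \citep[Theorem~8.3.23]{vershynin}. For $M$ independent samples from any distribution on $\R^d$, the largest difference between the empirical and the true measure of a half-space has expectation at most $C\sqrt{d/M}$.
\item \emph{Helly's theorem.} A finite family of convex sets in $\R^{d-1}$ with empty intersection contains at most $d$ sets whose intersection is already empty.
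\item \emph{Tur\'an's theorem.} A graph with $n$ vertices and at most $dn$ edges has an independent set of size at least $n/(2d+1)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:frame}}

Let $\g$ be a standard Gaussian vector. Put $\va=\g$ if $\|\g\|_2\le5\sqrt d$, and $\va=\bm0$ otherwise. By Markov's inequality, the second case has probability at most $1/25$. Since $\Prob(\frac1{10}\le|g_1|\le2)>0.87$, every unit vector $\bal$ satisfies $\Prob(\frac1{10}\le|\va^\top\bal|\le2)\ge0.83$.

The indicator of this event is a signed sum of the indicators of four half-spaces. If $C_0$ is large enough, some sample $\va_1,\ldots,\va_M$ of $\va$ has empirical error at most $0.02$ on all half-spaces. For this sample, the required fraction is at least $0.83-0.08=3/4$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:upper}}

Step~1 is possible by John's theorem, and a linear change of coordinates maps cuts to cuts. Each major iteration uses at most $M(40\lambda+1)\le41C_0d\lambda$ cuts.

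Suppose that $\PP^k\subseteq\cc^k+r^k\B$, and rescale so that $\cc^k=\bm0$ and $r^k=1$. Let $\vv,\vv'\in\B$ satisfy $\|\vv-\vv'\|_2>1/\lambda$. By Lemma~\ref{lem:frame}, each of the conditions
\[
|\va_i^\top\vv|\le2,\qquad|\va_i^\top\vv'|\le2,\qquad|\va_i^\top(\vv-\vv')|>\frac1{10\lambda}
\]
fails for at most $M/4$ indices, so some $i$ satisfies all three. Then a number $j/(10\lambda)$ with $|j|\le20\lambda$ lies strictly between $\va_i^\top\vv$ and $\va_i^\top\vv'$. Hence $\vv$ and $\vv'$ are not both in $\PP^{k+1}$.

In the original scale, $\PP^{k+1}$ thus has Euclidean diameter at most $r^{k+1}$ and lies in $\cc^{k+1}+r^{k+1}\B$. By induction and $\B\subseteq\KK$, we obtain $\diam_\KK(\PP^T)\le\sqrt d\,\lambda^{-T}=\rho$.

For the second claim, we use the same coordinates, in which $\|\vv^*\|_1\le d$. For each $i$, query $v_i=0$, and then query successive integer values of $v_i$ on the indicated side until $v_i^*$ is enclosed in a unit interval. This takes at most $|v_i^*|+2$ queries for coordinate $i$, and at most $3d$ in total. Then bisect each interval $\lceil\log_2\kappa\rceil$ times. The resulting box has Euclidean diameter at most $\sqrt d/\kappa=\rho$. \hfill$\Box$

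\subsection{Proof of Lemma~\ref{lem:prior}}

Let $I_1,I_2,\ldots$ be uniform on $[M]$ and $\xi_1,\xi_2,\ldots$ be uniform on $[-1,1]$, all independent. Put
\[
\z=\sum_{j\ge1}2^{-j}\xi_j\va_{I_j}\in\ZZ .
\]
Fix a unit vector $\bal$, and let $J$ be the first $j$ with $|\va_{I_j}^\top\bal|\ge\frac1{10}$. By Lemma~\ref{lem:frame}, $\Prob(J\ge j)\le4^{1-j}$. Given all the indices $I_j$ and all $\xi_j$ with $j\ne J$, the variable $\bal^\top\z$ is uniform on an interval of length at least $2^{-J}/5$. Its unconditional density is therefore at most $5\sum_{j\ge1}2^j4^{1-j}=20$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:hard}}

\underline{Step 1. The construction.} Let $b=1/(40\sqrt d)$ and
\[
\LL=\Big\{\f\in\R^d\ \Big|\ \|\f\|_\infty\le1/\sqrt d,\ \ |\va_i^\top\f|\le\tfrac18\ \ \forall i\in[M]\Big\}\subseteq\B .
\]
This set is an intersection of $d+M$ symmetric slabs, each of which contains $b\B$. Each slab has measure at least $1/2$ under the Gaussian distribution with covariance $b^2\bm I$, whose density is at most $b^{-d}$. \v{S}id\'ak's inequality gives $\vol(\LL)\ge b^d2^{-(1+C_0)d}$. Hence the number
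\[
V:=\eu^2(2d+1)\frac{\vol(\B)^2}{\vol(\LL)}
\]
satisfies
\begin{equation}\label{eq:V}
d^{-d/2}\le V\le(C/\sqrt d)^d .
\end{equation}

Define the finite grid and the integers
\[
\YY=\Big\{\y\in\tfrac1{40d^2}\mathbb Z^d\ \Big|\ \|\y\|_\infty\le(40d)^d\Big\},\qquad
\ell=\lfloor q\ln|\YY|\rfloor+1,\qquad n=(2d+1)\ell .
\]
Since $\ln|\YY|\le Cd^2\ln d$, we have $n\le Cqd^3\ln d$. Draw $\f_1,\ldots,\f_n$ independently and uniformly from $\LL$, and put
\[
\FF=\{b\bm e_1,\ldots,b\bm e_d,\f_1,\ldots,\f_n\}\subset\LL .
\]
Then $\FF$ spans $\R^d$, and (i) follows from the definition of $\LL$.

\medskip
\underline{Step 2. A property of the random vectors.} Let $\CC=[-20\sqrt d,20\sqrt d]^d$. This is the set on which $|b\bm e_j^\top\h|\le\frac12$ for all $j$. For $\Y=(\y_1,\ldots,\y_q)\in\YY^q$ and $J\subseteq[n]$, define the symmetric convex body
\[
\Ss_{\Y}(J)=\Big\{\h\in\CC\ \Big|\ |\y_s^\top\h|\le1\ \ \forall s\in[q],\quad|\f_j^\top\h|\le\tfrac12\ \ \forall j\in J\Big\}.
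\]
We claim that the following holds with positive probability.
\begin{quote}
$(\ast)$ For every $\Y\in\YY^q$ with $\vol\Ss_{\Y}([n])\ge V$, there are $i\in[n]$ and $\h\in\Ss_{\Y}([n]\setminus\{i\})$ with $\f_i^\top\h=1$.
\end{quote}

Almost surely, all $\f_i$ are nonzero. Suppose that $(\ast)$ fails for some $\Y$. For each $i$, the convex sets $\Ss_{\Y}(\{j\})$, $j\ne i$, have no common point on the hyperplane $\f_i^\top\h=1$. By Helly's theorem in this hyperplane, there is $J_i\subseteq[n]\setminus\{i\}$ with $|J_i|\le d$ such that $\Ss_{\Y}(J_i)$ misses the hyperplane. This body is convex and contains the origin, so $\f_i\in\Ss_{\Y}(J_i)^\circ$.

Join each $i$ to the elements of $J_i$. The resulting graph on $[n]$ has at most $dn$ edges, so it has an independent set $I$ of size $\ell$. For $i\in I$ we have $J_i\subseteq[n]\setminus I$, and therefore
\[
\Ss_{\Y}([n])\subseteq\Ss_{\Y}([n]\setminus I)\subseteq\Ss_{\Y}(J_i).
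\]
It follows that
\begin{equation}\label{eq:bad}
\vol\Ss_{\Y}([n]\setminus I)\ge V\qquad\text{and}\qquad\f_i\in\Ss_{\Y}([n]\setminus I)^\circ\quad\forall i\in I .
\end{equation}

Now fix $\Y$ and a set $I$ of size $\ell$ in advance, and condition on the vectors $\f_j$ with $j\notin I$. They determine $\Ss_{\Y}([n]\setminus I)$. If this body has volume at least $V$, the Blaschke--Santal\'o inequality bounds the volume of its polar by
\[
\frac{\vol(\B)^2}{V}=\frac{\vol(\LL)}{\eu^2(2d+1)} .
\]
Thus \eqref{eq:bad} has probability at most $(\eu^2(2d+1))^{-\ell}$. There are $\binom n\ell\le(\eu(2d+1))^\ell$ choices of $I$ and $|\YY|^q$ choices of $\Y$. Hence $(\ast)$ fails with probability at most $|\YY|^q\eu^{-\ell}<1$. We fix vectors for which $(\ast)$ holds.

\medskip
\underline{Step 3. From an arbitrary polyhedron to the grid.} Write $\PP=\{\vv\mid\bal_s^\top\vv\le\beta_s\ \forall s\in[q]\}$, adding trivial inequalities $0\le1$ if necessary. Assume that $\diam_\KK(\PP\cap\KK)<2\rho$, and put $\WW=\PP\cap\frac14\KK$. By \eqref{eq:V}, it suffices to show that $\vol(\WW)\le(8\rho)^dV$. Suppose the contrary.

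We first pass to a symmetric subset by the averaging argument of \citet{stein}. Fubini's theorem and the convexity of $\WW$ give
\[
\int_\WW\vol\big(\WW\cap(2\cc-\WW)\big)\,\mathrm d\cc=2^{-d}\vol(\WW)^2 .
\]
So for some $\cc\in\WW$, the set $\Ss_0=\{\h\mid\cc+\h\in\WW,\ \cc-\h\in\WW\}$ has volume at least $2^{-d}\vol(\WW)$. The diameter assumption gives $\Ss_0\subseteq\rho\KK$. Therefore $\Ss_1=\Ss_0/(4\rho)$ satisfies
\[
\vol(\Ss_1)\ge V\qquad\text{and}\qquad\Ss_1\subseteq\tfrac14\KK\subseteq\CC .
\]

Let $t_s=\beta_s-\bal_s^\top\cc$. We have $|\bal_s^\top\h|\le t_s$ on $\Ss_0$, and $t_s>0$ because $\cc$ is an interior point of $\WW$. Put $\tilde\y_s=2\rho\bal_s/t_s$. Then $|\tilde\y_s^\top\h|\le\frac12$ on $\Ss_1$. Integrating first along a coordinate in which $\tilde\y_s$ has its largest absolute value gives
\[
\|\tilde\y_s\|_\infty\vol(\Ss_1)\le(40\sqrt d)^{d-1}.
\]
By \eqref{eq:V}, it follows that $\|\tilde\y_s\|_\infty\le(40d)^d$. Rounding each coordinate of $\tilde\y_s$ toward zero thus produces $\y_s\in\YY$ with
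\begin{equation}\label{eq:round}
|(\y_s-\tilde\y_s)^\top\h|\le\frac{d\cdot20\sqrt d}{40d^2}\le\frac12\qquad\forall\h\in\CC .
\end{equation}
For $\Y=(\y_1,\ldots,\y_q)$, we conclude that $\Ss_1\subseteq\Ss_{\Y}([n])$. In particular, $\vol\Ss_{\Y}([n])\ge V$.

\medskip
\underline{Step 4. A long chord.} Take $i$ and $\h$ from $(\ast)$. Then $\f_i^\top\h=1$, and $|\f^\top\h|\le\frac12$ for every other $\f\in\FF$. By \eqref{eq:round}, $|\tilde\y_s^\top\h|\le\frac32$, which means that $\rho|\bal_s^\top\h|\le\frac34t_s$. Define
\[
\vv^\pm=\cc+\rho\,(\pm1-\f_i^\top\cc)\,\h .
\]
Since $\cc\in\frac14\KK$, we have $|{\pm1}-\f_i^\top\cc|\le\frac54$. As $\frac54\cdot\frac34<1$, both points lie in $\PP$. They also lie in $\KK$, because
\[
\f_i^\top\vv^\pm=(1-\rho)\f_i^\top\cc\pm\rho\in[-1,1]
\]
and $|\f^\top\vv^\pm|\le\frac14+\frac58<1$ for every other $\f\in\FF$. Finally, $\|\vv^+-\vv^-\|_\KK\ge\f_i^\top(\vv^+-\vv^-)=2\rho$. This contradicts the diameter assumption. \hfill$\Box$

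\subsection{Proof of Theorem~\ref{thm:lower}}

\underline{Step 1. A prior distribution.} Let $\sigma_0=(128\ln(4|\FF|))^{-1/2}$. Since $|\FF|\le Cq^5$, we have $\sigma_0\ge c/\sqrt{\ln q}$. For $0<\sigma\le\sigma_0$ and a standard Gaussian vector $\g$, the inclusion $\FF\subset\B$ gives
\[
\Prob\big(\sigma\g\notin\tfrac18\KK\big)\le2|\FF|\exp\Big(-\frac1{128\sigma^2}\Big)\le\frac12 .
\]
Let $\w$ have the distribution of $\sigma\g$ conditioned to lie in $\frac18\KK$. Its density is at most twice that of $\sigma\g$, and hence at most $\sigma^{-d}$. Take $\z$ from Lemma~\ref{lem:prior}, independent of $\w$, and put $\vv^*=\z+\w$. By Proposition~\ref{prop:hard}(i), $\vv^*\in\frac14\KK$.

For any fixed $\sigma$, averaging gives a deterministic $(T,Q)$-strategy that achieves \eqref{eq:success} with probability at least $1/2$ under this prior. Call a complete sequence of responses \emph{successful} if it leads to \eqref{eq:success}. Such a sequence defines an intersection of at most $q$ half-spaces. By Proposition~\ref{prop:hard}(ii), its probability given $\z$ is at most
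\begin{equation}\label{eq:p}
p:=\Big(\frac{C_1}{\sigma\kappa}\Big)^d .
\end{equation}
There are at most $2^Q$ sequences, so $2^Qp\ge\frac12$. Taking $\sigma=\sigma_0$ proves \eqref{eq:lowerA}.

To prove \eqref{eq:lowerB}, we take $\sigma=\min\{\sigma_0,1/(600\lambda)\}$. Note that $Q\le\lambda Td$. The deterministic strategy involves finitely many hyperplanes, and almost surely $\vv^*$ lies on none of them.

\medskip
\underline{Step 2. The first major iteration.} Consider a cut of the first major iteration, and let $t$ be its Euclidean distance from $\z$. By Lemma~\ref{lem:prior}, $t$ has density at most $40$. Given $\z$, the probability that $\vv^*$ and $\z$ lie on opposite sides of the cut is at most $2\Prob(\sigma g_1\ge t)\le\exp(-t^2/(2\sigma^2))$.

A Bernoulli variable with mean $\eta$ has entropy at most $2\sqrt\eta$, in natural units. The conditional entropy of the response to this cut, given $\z$, is therefore at most
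\[
40\int_0^\infty2\exp\Big(-\frac{t^2}{4\sigma^2}\Big)\mathrm dt=80\sqrt\pi\,\sigma\le150\sigma .
\]
Let $\bm\mu$ be the vector of all responses in the first major iteration, and let $\nu_{\z}$ be its conditional distribution given $\z$. By subadditivity of entropy,
\[
\E\ln\frac1{\nu_{\z}(\bm\mu)}\le150\sigma Q\le\frac{Td}4 .
\]
By Markov's inequality, $\nu_{\z}(\bm\mu)\ge\eu^{-Td}$ with probability at least $3/4$. For each $\z$, at most $\eu^{Td}$ values of $\bm\mu$ satisfy this inequality.

\medskip
\underline{Step 3. The remaining major iterations.} Since $\lambda\ge1$, the number of open cells of an arrangement of $m$ hyperplanes is at most
\[
\sum_{i=0}^d\binom mi\le\lambda^d\Big(1+\frac1\lambda\Big)^m\le\lambda^d\eu^{m/\lambda}.
\]
By induction on $s$, any $s$ major iterations with a total budget of $Q'$ cuts produce at most $\lambda^{sd}\eu^{Q'/\lambda}$ response sequences from points lying on none of the cuts. Thus each value of $\bm\mu$ has at most $\lambda^{(T-1)d}\eu^{Td}$ continuations of positive probability.

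Combining this count with Step~2 and \eqref{eq:p}, we obtain
\[
\frac12\le\frac14+\eu^{2Td}\lambda^{(T-1)d}\Big(\frac{C_1}{\sigma\kappa}\Big)^d .
\]
Hence $\kappa\le2C_1\eu^{2T}\lambda^{T-1}/\sigma$. Since $1/\sigma\le C(\lambda+\sqrt{\ln q})$, inequality \eqref{eq:lowerB} follows. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds are Proposition~\ref{prop:upper}. For the lower bounds, note that $d\le\kappa^2$, and apply Proposition~\ref{prop:hard} with $q=\lceil\kappa^3\rceil$. Then $\ln q\le3\ln(\eu\kappa)$. The set $\XX_\FF$ in \eqref{eq:catalogue} has at most $Cqd^3\ln d\le C\kappa^{10}$ products. The unit ball of its regret norm is $2\KK$, and scaling does not affect the problem.

Consider a randomized $(T,Q)$-strategy for $\KK$ as in (iii). For $T$ in the range of (i), we have
\begin{equation}\label{eq:trivial}
Td\kappa^{1/T}\le2d\kappa\le2\kappa^3,
\end{equation}
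because $T\le1+\ln\kappa\le2\sqrt\kappa$ and, if $T\ge2$, $\kappa^{1/T}\le\sqrt\kappa$. Also $d\log_2\kappa\le\kappa^3$. So both lower bounds hold if $Q>q$. Assume from now on that $Q\le q$. Then \eqref{eq:lowerA} gives the lower bound in (ii), whatever the value of $T$.

For (i), let $\kappa_0$ be a sufficiently large absolute constant. If $\kappa\le\kappa_0$, the claim follows from \eqref{eq:trivial} and $Q\ge1$. If $\kappa>\kappa_0$, the bound in (ii) gives $Q\ge d\lceil\ln\kappa\rceil\ge Td$, so $\lambda=Q/(Td)$ in \eqref{eq:lowerB}. It remains to show that $\lambda\ge c\Lambda$, where $\Lambda=\kappa^{1/T}$.

\underline{Case 1.} $T=1$. By \eqref{eq:lowerB}, $\lambda\ge c\kappa-\sqrt{3\ln(\eu\kappa)}\ge c\kappa/2$.

\underline{Case 2.} $T\ge2$. We may assume that $\lambda<\Lambda$. Since $\ln q\le3(1+T\ln\Lambda)\le3T\Lambda^2$, we have $\lambda+\sqrt{\ln q}\le3\sqrt T\Lambda$. Then \eqref{eq:lowerB} gives
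\[
\frac\lambda\Lambda\ge\Big(\frac{c^T}{3\sqrt T}\Big)^{1/(T-1)},
\]
and the right-hand side is bounded below by a positive absolute constant. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:l1}}

For each $k\in\{1,2,4,\ldots\}$ with $k\le d$, we construct cuts that control the $k$-th largest absolute coordinate of $\vv-\vv'$. Put
\[
\theta=\theta_k=\frac\rho{60}\Big(\frac kd\Big)^{1/4},\qquad
D=\Big\lceil\frac{3\ln(\eu d/k)}\theta\Big\rceil,\qquad
m=\Big\lceil\frac{4\eu^2k}\theta\Big\rceil .
\]

\underline{Step 1. The cuts.} For maps $\phi_1,\ldots,\phi_D:[d]\to[m]$ and $J\subseteq[d]$, let $\Delta(J)=\sum_{t=1}^D(|J|-|\phi_t(J)|)$. We claim that the maps can be chosen so that
\begin{equation}\label{eq:expander}
\Delta(J)<\theta Dk\qquad\text{whenever }|J|\le2k .
\end{equation}
Since $\Delta$ is monotone under inclusion, it suffices to consider the sets of size $\min\{2k,d\}$. There are at most $(\eu d/k)^{2k}$ of them.

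Choose all values of the maps independently and uniformly, and reveal their values on $J$ one at a time. Each value repeats an earlier value of the same map with conditional probability at most $2k/m$. With $s=\lceil\theta Dk\rceil$,
\[
\Prob(\Delta(J)\ge s)\le\binom{2kD}s\Big(\frac{2k}m\Big)^s\le\Big(\frac{4\eu k}{\theta m}\Big)^s\le\eu^{-s}\le\Big(\frac{\eu d}k\Big)^{-3k}.
\]
A union bound proves the claim.

For every nonempty fiber $G$ of every $\phi_t$, and every integer $j$ with $|j|\le9/\theta$, we use the cut $\sum_{i\in G}v_i=j\theta/k$. The number of these cuts is at most
\[
Dm\Big(\frac{18}\theta+1\Big)\le C\rho^{-3}d\Big(\frac kd\Big)^{1/4}\ln\frac{\eu d}k .
\]
The sum over all dyadic $k\le d$ is at most $C\rho^{-3}d$.

\medskip
\underline{Step 2. The $k$-th largest coordinate.} Let $\vv,\vv'$ be points of the $\ell_1$ unit ball that no cut strictly separates. Put $\h=\vv-\vv'$ and $w_i=|v_i|+|v_i'|$, so that $\sum_iw_i\le2$. Let $I$ index the $k$ largest values of $|h_i|$.

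Call an index $j\notin I$ \emph{frequent} if $\phi_t(j)\in\phi_t(I)$ for at least $\theta D$ values of $t$. There are fewer than $k$ frequent indices, since adding $k$ of them to $I$ would violate \eqref{eq:expander}. Let $J$ consist of $I$ and the frequent indices.

For each of the $kD$ pairs $(i,t)\in I\times[D]$, let $G_{it}$ be the fiber of $\phi_t$ that contains $i$. We discard three groups of pairs.
\begin{itemize}
\item[(a)] The pairs for which $G_{it}$ contains another element of $J$. Their number is at most $2\Delta(J)<kD/4$.
\item[(b)] The remaining pairs with $\sum_{j\in G_{it}\setminus\{i\}}w_j\ge8\theta/k$. Over the pairs not in (a), every index $j$ in such a sum lies outside $J$. It occurs for fewer than $\theta D$ values of $t$, and for at most one $i$ for each $t$. The sums therefore total at most $2\theta D$, so this group has at most $kD/4$ pairs.
\item[(c)] The pairs with $w_i\ge8/k$. There are at most $kD/4$ of them.
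\end{itemize}

Some pair $(i,t)$ is left. The coordinate sums of $\vv$ and $\vv'$ over $G_{it}$ both lie in $[-9/k,9/k]$. No cut strictly separates the two points, so $|\sum_{j\in G_{it}}h_j|\le\theta/k$. Since the pair is not in (b), it follows that $|h_i|\le9\theta/k$. Thus the $k$-th largest absolute coordinate of $\h$ is at most $9\theta_k/k$.

\medskip
\underline{Step 3. Summation.} The coordinates of ranks $k,\ldots,2k-1$ contribute at most $9\theta_k$ to $\|\h\|_1$. Hence
\[
\|\h\|_1\le9\sum_k\theta_k\le\frac{9\rho}{60\,(1-2^{-1/4})}<\rho ,
\]
as required. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:easy}}

Let the ambiguity set have MEB center $\cc$ and radius $r$ in the given norm. If two piecewise-linear utilities have increment vectors differing by $\h$, their difference at $x_{i+1}$ is $y_i(\h)=h_1+\cdots+h_i$ for $i\in[d]$, and it vanishes at both endpoints.

The Kolmogorov distance is a multiple of $\max_i|y_i(\h)|$. The $d$ cuts $y_i(\vv-\cc)=0$ divide the MEB into balls of radius $r/2$.

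For the other two norms, we claim that there is an invertible matrix $\bm A$ with
\begin{equation}\label{eq:equiv}
\tfrac12\|\bm A\h\|_1\le\|\h\|\le\|\bm A\h\|_1 .
\end{equation}
By \eqref{eq:regret}, the regret norm of $[0,1]^N$ equals $\frac12(\|\h\|_1+|\bm e^\top\h|)$, so $\bm A=\bm I$ works. For the Kantorovich distance, consider an affine function with end values $a$ and $a'$ on an interval of length $\delta$. The integral of its absolute value lies between $\frac\delta4(|a|+|a'|)$ and $\frac\delta2(|a|+|a'|)$. Summing over the intervals gives \eqref{eq:equiv} with $(\bm A\h)_i=\frac12(x_{i+2}-x_i)\,y_i(\h)$.

By \eqref{eq:equiv}, the map $\vv\mapsto\bm A(\vv-\cc)/(2r)$ sends the ambiguity set into the $\ell_1$ unit ball. Apply Theorem~\ref{thm:l1} with $\rho=\frac14$. The new ambiguity set has diameter at most $r/2$ in the given norm, and hence MEB radius at most $r/2$. Iterating gives the last assertion. \hfill$\Box$

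\end{document}
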